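# Differentially Private Counterparts of Arbitrary Estimators: Metric Losses and Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare private and non-private estimation without fixing the estimation problem. Suppose the likelihood ratios in a model are bounded, and the loss is a bounded metric satisfying a standard compactness condition. Then for every estimator that uses $c\alpha n$ records, there is an $\alpha$-differentially private estimator that uses $n$ records and has at most twice the risk at every distribution in the model. Here $\alpha\le1$, and $c$ depends only on the bound on the ratios. The factor two is optimal.

If the log-densities are totally bounded in the supremum norm, then for large $n$ both estimators may use all $n$ records, at the price of an exponentially small additive term. For squared Hilbert error and $L^1$ error on bounded parameter sets, the factor can then be any number above one.

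For $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero, $n$ private records can replace order $\min\{n,\ n\alpha(n\alpha/\log n\alpha)^{s/(s+d)}\}$ raw records, up to the factor two and a polynomially small additive term. The second term in this minimum is sharp, including the logarithm. These are existence results, and the private estimator depends on the model and on the estimation problem.

## 1 Introduction

A basic question about differential privacy is how much statistical accuracy it costs. Lei [1] approached it through a general procedure: perturb a histogram of the data, and compute an M-estimator from the perturbed counts. For smooth contrast functions and records in $[0,1]^d$, the error is

$$O_P\big(n^{-1/2}+(\sqrt{\log n}/n)^{2/(d+2)}\big).$$

The second term balances histogram bias against added noise, and it dominates when $d\ge2$. One would like to know when such a term reflects a real cost of privacy. Most later work answers this for one parameter, model and loss at a time.

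This paper gives an answer for a large class of problems at once. The parameter is an arbitrary function of the distribution and may be infinite-dimensional. The estimator to be matched is also arbitrary. We assume that the loss is a bounded metric with a compactness property, or a bounded squared Hilbert distance. We also assume that likelihood ratios are bounded, either on the whole model or after a private pilot step.

We obtain three conclusions.

1. **Rates are preserved.** With bounded likelihood ratios, a constant factor more data gives a private estimator with at most twice the risk (Corollary 4). The comparison holds at each distribution separately, so adaptive rates carry over as well.
2. **Leading constants are preserved.** With totally bounded log-densities and squared Hilbert or $L^1$ loss, the ratio of private to non-private minimax risk tends to one, provided the latter decays subexponentially (Theorem 5).
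3. **For Hölder densities bounded away from zero, the threshold is sharp.** For these two losses, the risk factor tends to one, up to a polynomially small additive term, when $\alpha\gg(\log n/n)^{s/(2s+d)}$. This fails on some submodels when $1/n\ll\alpha\ll(\log n/n)^{s/(2s+d)}$ (Theorems 6 and 9).

None of these statements requires knowing the non-private rate.

The argument has three steps. By the minimax theorem, it suffices to match the given estimator on average under each prior. Under a prior, a few posterior draws are nearly as good as any estimator. Finally, posterior draws are private when likelihood ratios are close to one.

We use the perturbed histogram only to reach this last situation. Its error determines how many draws the privacy budget allows. The histogram error therefore enters through a factor multiplying the risk, and a slowly converging histogram does not slow the final estimator.

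### 1.1 Related work

Private minimax rates have been studied for densities and means [3, 4], and for many other targets, recently including transport maps [5].

Several general conversions are known. Smith [6] matches the limit law of a broad class of finite-dimensional, asymptotically normal estimators. The reductions in [7, 8] start from a robust estimator and pay a dimension or volume term. Hypothesis selection [9] and the recent reduction in [10], which uses approximate privacy, concern learning the distribution itself. Fitzsimons [11] and Zou [12] obtain the square-root rate for finite families of linear queries under pure privacy. These results do not assume bounded likelihood ratios. Under that assumption, ours apply to arbitrary parameters and estimators and lose no dimensional or logarithmic factor.

Several ingredients of the proof are known.

- The privacy of posterior sampling is due to Dimitrakakis et al. [13] and Wang, Fienberg and Smola [14]. The latter also compute the efficiency of one draw in regular parametric models, and theirs is the closest earlier work.
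- The inequalities in Lemma 10 are versions of classical nearest-neighbor bounds [15, 16].
- Amplification by subsampling is standard [17], as is a private pilot step [18].
- The compactness and minimax arguments follow [19, 20], and the normalization in Lemma 12 resembles that of [21].
- Two of our lower bounds use packing and coupling [18, 22].

Our contribution is the comparison of whole risk functions, its localized form, and the matching lower bounds.

## 2 Preliminaries

Records take values in a standard Borel space $\mathcal X$. A model $\mathcal P$ is a set of distributions with densities $p,q,\dots$ relative to a probability measure $\mu$. The data $X_1,\dots,X_n$ are i.i.d. from some $P\in\mathcal P$. Throughout, $n\ge3$ and $0<\alpha\le1$.

### 2.1 Privacy and the perturbed histogram

**Definition 1** ([2]). A Markov kernel $M$ on $\mathcal X^n$ is *$\alpha$-differentially private*, or *$\alpha$-private*, if $M(\cdot\mid x)\le e^{\alpha}M(\cdot\mid x')$ whenever $x$ and $x'$ differ in one record.

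Privacy is required for all datasets. The model is used only for accuracy.

Given a finite partition of $\mathcal X$, the *perturbed histogram* adds independent Laplace variables of scale $2/\epsilon$ to the cell counts. It is $\epsilon$-private [2]. We also use that post-processing preserves privacy, and that privacy parameters add under adaptive composition.

### 2.2 Estimation problems

An estimation problem consists of a map $\theta:\mathcal P\to\Theta$ and a loss $\ell$ of one of three types.

**(L1)** $\ell$ is a bounded metric, and $\Theta$ carries a compact metrizable topology in which each $\ell(\cdot,t)$ is lower semicontinuous.

**(L2)** $\Theta$ is a closed ball in a separable Hilbert space, and $\ell(a,t)=\|a-t\|^2$.

**(L3)** $\Theta$ is a closed ball in $L^\infty(\lambda)$, where $\lambda$ is a finite measure on a standard Borel space, and $\ell(a,t)=\int|a-t|\,d\lambda$.

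In (L2) and (L3) we use the weak and weak-* topologies. They are compact and metrizable, and they make the loss lower semicontinuous. Type (L1) includes (L3), every compact metric space, and closed balls of $L^q[0,1]^d$ for $1<q\le\infty$.

An estimator $T$ is a possibly randomized, $\Theta$-valued function of some number of records. Its risk is $R(T,P)=E_P\,\ell(T,\theta(P))$. Write $D=\sup\ell$, and for integers $k\ge1$ let

$$
\gamma_k=\begin{cases}2&\text{for (L1)},\\ 1+1/k&\text{for (L2)},\\ \min\{2,\,1+\sqrt{8/k}\}&\text{for (L3)}.\end{cases}
$$

Thus $\gamma_1=2$ in every case. Let $r_n$ be the minimax risk with $n$ records, and $r_{n,\alpha}$ the minimax risk among $\alpha$-private estimators.

### 2.3 Conditions on the model

**Definition 2.** Let $\mu(E)>0$. A set of densities has *oscillation at most $\delta$ on $E$* if its members are positive almost everywhere on $E$ and any two of them satisfy

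$$\operatorname*{ess\,sup}_E\,(p/q)\le(1+\delta)\operatorname*{ess\,inf}_E\,(p/q).$$

**(A1)** $\mathcal P$ has oscillation at most $\delta$ on $\mathcal X$, where $0<\delta<\infty$.

The number $\delta$ need not be small. If all densities lie between two positive constants $a$ and $b$, then (A1) holds with $1+\delta=(b/a)^2$. With a fixed covariate law, it also holds for binary regression with probabilities bounded away from 0 and 1, and for uniformly bounded regression functions with standard Laplace errors.

The next condition asks for bounded ratios only after a private localization.

**(A2)** There are a set $E$, an $(\alpha/4)$-private statistic $U$ of the first $\lfloor n/2\rfloor$ records, and submodels $\mathcal P_u\subseteq\mathcal P$, each with oscillation at most $\delta$ on $E$, such that

$$\Pr\nolimits_P(P\notin\mathcal P_U)+nP(E^c)\le\beta\qquad\text{for all }P\in\mathcal P.$$

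The sets $\{u:P\in\mathcal P_u\}$ are assumed measurable. Condition (A1) is the case $E=\mathcal X$, $\mathcal P_u=\mathcal P$ and $\beta=0$.

## 3 Private counterparts of arbitrary estimators

Our main result is the following finite-sample inequality. Proofs are in the Appendix.

**Theorem 3.** *Assume (A2), and let the loss be of type (L1), (L2) or (L3). Let $1\le m\le n$ and $k\ge1$ satisfy*

$$m\{(1+\delta)^k-1\}\le n\alpha/8.\tag{1}$$

*For every estimator $T$ based on $m$ records, there is an $\alpha$-private estimator $\tilde T$ based on $n$ records such that*

$$R(\tilde T,P)\le\gamma_k\,R(T,P)+\beta D\qquad\text{for all }P\in\mathcal P.\tag{2}$$

### 3.1 Rates of convergence

Under (A1) there is no additive term.

**Corollary 4.** *Assume (A1) and one of (L1)–(L3). Let $m=\min\{n,\lfloor n\alpha/(8\delta)\rfloor\}\ge1$, and let $T$ be based on $m$ records.*

*(a) Some $\alpha$-private $\tilde T$ based on $n$ records has $R(\tilde T,P)\le2R(T,P)$ for all $P\in\mathcal P$. In particular,*

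$$r_n\le r_{n,\alpha}\le2r_m.$$

*(b) Under (L1), there is an $\alpha$-private synthetic sample $Y\in\mathcal X^m$, constructed for this $T$, such that*

$$E_P\,\ell(T(Y),\theta(P))\le3R(T,P)\qquad\text{for all }P\in\mathcal P.$$

For fixed $\alpha$, a minimax rate of the form $n^{-a}(\log n)^b$ is therefore unchanged by privacy.

The pointwise statement says more. Take $\mathcal P$ to be all densities between two positive constants. If $T$ adapts to smoothness, sparsity or shape within $\mathcal P$, then $\tilde T$ adapts in the same way, with no further logarithmic factor.

### 3.2 Leading constants

When a perturbed histogram can make $\delta$ small, condition (1) allows $m=n$ and large $k$.

**Theorem 5.** *Suppose $\{\log p:P\in\mathcal P\}$ is a totally bounded subset of $L^\infty(\mu)$. For every $\alpha$ and every $\eta>0$ there are $c>0$ and $n_0$, depending only on $(\mathcal P,\alpha,\eta)$, with the following property. Let $n\ge n_0$, let the loss be of type (L2) or (L3), and let $T$ be based on $n$ records. Then some $\alpha$-private $\tilde T$ based on $n$ records satisfies*

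$$R(\tilde T,P)\le(1+\eta)R(T,P)+De^{-cn}\qquad\text{for all }P\in\mathcal P.$$

*Consequently $r_{n,\alpha}/r_n\to1$ whenever $n^{-1}\log r_n\to0$. Under (L1), the displayed inequality holds with $2$ in place of $1+\eta$.*

By the Arzelà–Ascoli theorem, this covers every equicontinuous family of densities on $[0,1]^d$ that is bounded away from zero. No relation between smoothness and dimension is needed.

Some additive term is unavoidable when $m=n$. An $\alpha$-private test between two distributions has worst-case error at least $e^{-n\alpha}/2$, whereas the non-private error exponent can exceed $\alpha$.

### 3.3 Dependence on the privacy level

Fix $s>0$ and $0<b<1<L$, and let $r=\lceil s\rceil$. We write $\|g\|_{C^s}\le L$ if the derivatives of $g$ of order at most $r-1$ are bounded by $L$, and those of order $r-1$ are $(s-r+1)$-Hölder with constant $L$. Let $\mathcal H$ be the set of densities on $[0,1]^d$ with $p\ge b$ and $\|p\|_{C^s}\le L$. Put

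$$N=n\alpha,\qquad m_*=N\Big(\frac{N}{\log N}\Big)^{s/(s+d)},\qquad\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}.$$

**Theorem 6.** *For every $A>0$ there is $c=c(s,d,b,L,A)>0$ such that the following holds. Let $\mathcal P\subseteq\mathcal H$ and $N\ge3$, and let the loss be of type (L1), (L2) or (L3).*

*(a) If $T$ is based on $m\le c\min\{n,m_*\}$ records, some $\alpha$-private $\tilde T$ based on $n$ records satisfies*

$$R(\tilde T,P)\le2R(T,P)+DN^{-A}\qquad\text{for all }P\in\mathcal P.$$

*(b) If $k=\lfloor c\alpha/\varepsilon_n\rfloor\ge1$ and $T$ is based on $n$ records, some $\alpha$-private $\tilde T$ based on $n$ records satisfies*

$$R(\tilde T,P)\le\gamma_kR(T,P)+DN^{-A}\qquad\text{for all }P\in\mathcal P.$$

**Example 7 (M-estimators).** Let $\mathcal P\subseteq\mathcal H$. Let $\theta(P)$ minimize an expected contrast over a bounded subset of a separable Hilbert space, and let $T_n$ be any measurable empirical minimizer. For fixed $\alpha$ and $A$, Theorem 6(b) gives

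$$E_P\|\tilde T_n-\theta(P)\|^2\le\{1+O(\varepsilon_n)\}\,E_P\|T_n-\theta(P)\|^2+O(n^{-A}).$$

The contrast may be discontinuous or non-convex, and $T_n$ may converge at a nonstandard rate. Unlike the histogram of [1], however, $\tilde T_n$ is built for the given contrast.

**Example 8 (Gaussian regression).** Condition (A2) also covers some models with unbounded ratios. Let $Z$ be uniform on $[0,1]^d$ and $Y=f(Z)+\xi$, where $\xi$ is independent standard normal, $\|f\|_{C^s}\le L$ and $s\le1$. Fix $\alpha$.

Use the perturbed histogram of $(Z,\operatorname{sign}Y)$ on a grid of side $h\asymp n^{-1/(2d)}$. Let $\Phi$ be the standard normal distribution function. By Bernstein's inequality and the Laplace tail, the histogram estimates all cell averages of $\Phi(f)$ within $n^{-1/8}$, except with probability $O(e^{-cn^{1/4}})$. Since $\Phi^{-1}$ is Lipschitz on $\Phi([-L,L])$, two functions compatible with the histogram satisfy $\|f-g\|_\infty=O(n^{-1/8}+h^s)$.

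On $E=\{|y|\le L+\log n\}$, their log-likelihood ratio is at most $\|f-g\|_\infty(2L+\log n)$ in absolute value. So (A2) holds with $\delta\to0$, and with $\beta$ smaller than every power of $1/n$. Under (L2) or (L3), inequality (2) then holds with $m=n$ and $\gamma_k\to1$.

## 4 Lower bounds

The next theorem treats, in turn, the factor two, the assumption of bounded ratios, and the sample size $m_*$. For a finite model, the *error* of a rule means its largest probability of misidentifying the true distribution. This is its maximal risk under the discrete metric.

**Theorem 9.**

*(a) There is a sequence $\eta_m\to0$ with the following property. For all $n\ge m$, there is a finite problem of type (L1), satisfying (A1) with $\delta=80$, such that*

$$r_m\le1+\eta_m\qquad\text{and}\qquad r_{n,1}\ge2-\eta_m.$$

*(b) Let $0\le l\le u$ be integrable on $[0,1]$, with $\int l<1<\int u$. Suppose there is no constant $C_0$ with $u\le C_0l$ almost everywhere. Then for every $\eta\in(0,1)$ and every integer $C\ge1$, there are an integer $m$ and a finite model of densities between $l$ and $u$ with the following property. Some rule based on $m$ records has error at most $\eta$, while every $1$-private rule based on $Cm$ records has error at least $1/2$.*

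*(c) There are $C$ and $N_0$, depending only on $(s,d,b,L)$, such that for $N\ge N_0$ some finite subset of $\mathcal H$ has the following property. Some rule based on $\lceil Cm_*\rceil$ records has error at most $1/N$, while every $\alpha$-private rule based on $n$ records has error at least $1/2$.*

By (a), no amount of extra data lowers the factor two for general metrics.

In (b), if $u\le C_0l$, then (A1) holds with $d\mu\propto u\,dx$ and $1+\delta=C_0^2$. Thus every submodel of a band $\{l\le p\le u\}$ admits a uniform constant-factor comparison exactly when $u/l$ is bounded.

Parts (b) and (c) also apply to (L2). Assign orthonormal vectors to the members of the model and decode by the nearest vector. A decoding error then costs at least $1/2$.

Finally, suppose $N\to\infty$ and $\alpha/\varepsilon_n\to0$. Then $m_*/n\to0$. Indeed, $m_*/n=O\big((\alpha/\varepsilon_n)^{(2s+d)/(s+d)}\big)$ when $N\ge n^{1/3}$, and $m_*\le N^2\le n^{2/3}$ otherwise. By (c), the threshold $\varepsilon_n$ in Theorem 6(b) has the right order.

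## 5 Further discussion

The estimator $\tilde T$ is obtained from a minimax theorem, and we give no bound on its running time. It depends on the model, the parameter, the loss and $T$. In particular, we do not construct a single release for analyses that are chosen later.

Two quantitative questions remain. We have not determined the best dependence on $\delta$ in Corollary 4 when $\delta$ is large. We also have not determined which norms, beyond (L2) and (L3), allow a factor tending to one.

## Appendix

### A.1 Proof of Theorem 3

We need three lemmas. The first compares a summary of $k$ draws from a distribution with the best action for that distribution.

**Lemma 10.** *For each type of loss there is a map $A_k:\Theta^k\to\Theta$ such that, whenever $Z_0,\dots,Z_k$ are i.i.d. with finite support in $\Theta$,*

$$E\,\ell(A_k(Z_1,\dots,Z_k),Z_0)\le\gamma_k\inf_{a\in\Theta}E\,\ell(a,Z_0).$$

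*Proof.* Under (L1), take $A_k=Z_1$ and use $\ell(Z_1,Z_0)\le\ell(a,Z_1)+\ell(a,Z_0)$. This also gives the factor 2 under (L3).

Under (L2), take the average. The left side equals $(1+1/k)E\|Z_0-EZ_0\|^2$, and the infimum equals $E\|Z_0-EZ_0\|^2$.

Under (L3), let $A_k(\omega)$ be the $\lceil k/2\rceil$-th smallest of $Z_1(\omega),\dots,Z_k(\omega)$. Since

$$|v-w|=\int|1\{v>t\}-1\{w>t\}|\,dt,$$

it suffices to compare error probabilities for predicting $1\{Z_0(\omega)>t\}$ at each $(\omega,t)$.

Let $\zeta\le1/2$ be the probability of the less likely value of this indicator. Every constant prediction errs with probability at least $\zeta$. The prediction $1\{A_k(\omega)>t\}$ errs with probability $\zeta+(1-2\zeta)\sigma$, where $\sigma$ is the probability that it takes the less likely value. There is nothing to prove if $\zeta=1/2$.

Otherwise, note that the prediction takes the less likely value only if at least $k/2$ of the draws do. The inequalities of Markov and Chebyshev give

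$$\sigma\le2\zeta,\qquad\sigma\le\frac{4\zeta}{k(1-2\zeta)^2}.$$

Their geometric mean yields $(1-2\zeta)\sigma\le\zeta\sqrt{8/k}$. Integrate over $(\omega,t)$. $\square$

The second lemma bounds the privacy loss of posterior draws from a subsample. The likelihood is not tempered, because Lemma 10 will be applied to the true conditional law.

**Lemma 11.** *Let $\pi$ be nonnegative weights, not all zero, on finitely many densities. Suppose these densities are positive on a set $E_0$ and satisfy*

$$q(z)q'(z')\le(1+\delta)\,q(z')q'(z)\qquad\text{for all }z,z'\in E_0.\tag{3}$$

*Given $n'$ records in $E_0$, choose a uniformly random subset $S$ of $m'$ of them. Release $k$ independent draws from*

$$\pi(Q\mid S)\propto\pi(Q)\prod_{z\in S}q(z).$$

*This mechanism is $\epsilon$-private with $e^\epsilon=1+(m'/n')\{(1+\delta)^k-1\}$.*

*Proof.* Suppose $S$ and $S'$ differ in one record, equal to $z$ and $z'$ respectively. Let $w(Q)$ be $\pi(Q)$ times the likelihood of their common records. For $\pi(Q)>0$, inequality (3) gives

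$$\frac{\pi(Q\mid S)}{\pi(Q\mid S')}=\frac{\sum_{Q'}w(Q')\,q(z)q'(z')}{\sum_{Q'}w(Q')\,q(z')q'(z)}\le1+\delta.$$

For $k$ draws the ratio is at most $\kappa=(1+\delta)^k$. This settles the case $m'=n'$.

Otherwise let $\rho=m'/n'$, and let two datasets differ at index $i$. The probabilities of a given output have the form

$$F=(1-\rho)a+\rho c,\qquad F'=(1-\rho)a+\rho c',$$

where $a$ is conditional on omitting $i$, and $c,c'$ are conditional on including it. We have $c\le\kappa c'$. Exchanging $i$ for a uniformly chosen unused index also shows that $c\le\kappa a$. Hence

$$F-F'=\rho(c-c')\le\rho(\kappa-1)\min\{a,c'\}\le\rho(\kappa-1)F'.\qquad\square$$

The third lemma passes from priors to individual distributions. Its proof must also restore privacy on null sets, which weak limits ignore.

**Lemma 12.** *Let $\mathcal A$ be compact and metrizable. For $P\in\mathcal P$, let $L_P:\mathcal A\to[0,\infty)$ be bounded and lower semicontinuous, and let $B(P)$ be a real number. For a kernel $M$ from $\mathcal X^n$ to $\mathcal A$, write $R(M,P)$ for the expectation of $L_P$ under $P$. Suppose that for every finitely supported prior $\Pi$, some $\epsilon$-private $M$ satisfies*

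$$\int R(M,P)\,d\Pi\le\int B(P)\,d\Pi.$$

*Then some $2\epsilon$-private $M^*$ satisfies $R(M^*,P)\le B(P)$ for all $P\in\mathcal P$.*

*Proof.* Identify kernels that agree $\mu^n$-almost everywhere. Give them the topology generated by the maps

$$M\mapsto\iint h(x)g(a)\,M(da\mid x)\,\mu^n(dx),\qquad h\in L^1(\mu^n),\quad g\in C(\mathcal A).$$

The space of kernels is compact, being a weak-* closed subset of the unit ball of the dual of $L^1(\mu^n;C(\mathcal A))$. Let $\mathcal M$ be the closure of the $\epsilon$-private kernels. It is compact and convex. Each $R(\cdot,P)$ is affine. It is also lower semicontinuous, because $L_P$ is an increasing limit of continuous functions.

For a finite $\mathcal P_0\subseteq\mathcal P$, the minimax theorem [20] gives

$$\min_{M\in\mathcal M}\max_{P\in\mathcal P_0}\{R(M,P)-B(P)\}=\sup_{\Pi\text{ on }\mathcal P_0}\ \min_{M\in\mathcal M}\int\{R(M,P)-B(P)\}\,d\Pi\le0.$$

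So the closed sets $\{M\in\mathcal M:R(M,P)\le B(P)\}$ have the finite intersection property. Choose $M$ in all of them. It remains to find a version of $M$ that is private on every dataset.

For a rectangle $C=C_1\times\dots\times C_n$ of positive measure, let $M_C$ be the $\mu^n$-average of $M(\cdot\mid x)$ over $C$. If $C$ and $C'$ differ in one factor, then

$$M_C\le e^\epsilon M_{C'}.\tag{4}$$

Indeed, (4) holds for private kernels, and it passes to the closure because it can be tested on nonnegative continuous functions. Put $\nu=M_{\mathcal X^n}$. By (4), each $M_C$ has a $\nu$-density with values in $[e^{-n\epsilon},e^{n\epsilon}]$.

Take refining finite partitions of $\mathcal X$ that generate its $\sigma$-field. Let $C_j(z)$ be the cell of the $j$-th partition containing $z$, replaced by $\mathcal X$ if that cell is null. Define

$$f_j(x,a)=\frac{dM_{C_j(x_1)\times\dots\times C_j(x_n)}}{d\nu}(a).$$

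Only countably many rectangles occur. After setting all these densities equal to 1 on one $\nu$-null set, we have

$$e^{-n\epsilon}\le f_j(x,a)\le e^{n\epsilon},\qquad f_j(x,a)\le e^\epsilon f_j(x',a)\tag{5}$$

for every $j$, every $a$, and all neighboring $x,x'$.

Under $\mu^n\otimes\nu$, the sequence $f_j$ is a bounded martingale. It converges almost everywhere to the density of $M(da\mid x)\mu^n(dx)$. The measurable function $f=\limsup_jf_j$ satisfies (5) everywhere. Therefore

$$M^*(da\mid x)=\frac{f(x,a)\,\nu(da)}{\int f(x,a')\,\nu(da')}$$

is $2\epsilon$-private. It equals $M(da\mid x)$ for almost every $x$, so it has the same risks. $\square$

*Proof of Theorem 3.* We apply Lemma 12 with $\epsilon=\alpha/2$ and $B(P)=\gamma_kR(T,P)+\beta D$. Fix a prior $\Pi$ with finite support $\mathcal P_0$, and put $V=\mathcal P_0\cap\mathcal P_U$.

Only finitely many pairs in $\mathcal P_0$ lie in a common $\mathcal P_u$. Remove a null set from $E$ to obtain a set $E_0$ on which every such pair is finite, positive and satisfies (3). Fix a point $z_0\in E_0$.

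For each possible value $v$ of $V$, define a sample $S$ and weights $\pi_v$ on $v$ as follows.

- If $m\le n/2$, let $S$ be a uniformly random $m$-subset of the last $\lceil n/2\rceil$ records, and let $\pi_v(Q)=\Pi(Q)\Pr_Q(V=v)$.
- If $m>n/2$, let $S$ be the whole dataset, and let $\pi_v(Q)=\Pi(Q)$.

Replace each record outside $E_0$ by $z_0$. Draw $Q_1,\dots,Q_k$ independently from $\pi_V(\cdot\mid S)$, and output

$$\hat\theta=A_k(\theta(Q_1),\dots,\theta(Q_k)).$$

If $V$ is empty or its weights all vanish, output a fixed point of $\Theta$.

In both cases the sampling fraction is at most $2m/n$. By Lemma 11 and (1), the second stage is $(\alpha/4)$-private for each fixed $v$. Since $V$ is $(\alpha/4)$-private, $\hat\theta$ is $(\alpha/2)$-private.

Now draw $P$ from $\Pi$, and let $S$ denote the selected records before any replacement. Let $G$ be the event that $P\in V$ and all records in $S$ lie in $E_0$. By (A2), $\Pr(G^c)\le\beta$.

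Conditionally on $(V,S)$ and $G$, the law of $P$ is exactly $\pi_V(\cdot\mid S)$. In the first case this holds because $V$ and $S$ are independent given $P$. In the second case it holds because the law of $V$ given the whole dataset does not depend on $P$.

Under this conditioning, $\theta(P),\theta(Q_1),\dots,\theta(Q_k)$ are therefore i.i.d. Apply $T$ to the first $m$ records of $S$. Its output is conditionally independent of $P$, so Lemma 10 gives

$$E[\ell(\hat\theta,\theta(P))1_G]\le\gamma_kE[\ell(T,\theta(P))1_G]\le\gamma_k\int R(T,P)\,d\Pi.$$

The event $G^c$ contributes at most $\beta D$. This verifies the hypothesis of Lemma 12, and (2) follows. $\square$

### A.2 Proof of Corollary 4

Part (a) is Theorem 3 with $k=1$ and $\beta=0$.

For (b), take a member of $\mathcal P$ as the reference measure $\mu$. All densities are then at most $1+\delta$. Let $\mathcal A$ be the set of probability densities on $\mathcal X^m$ bounded by $(1+\delta)^m$. It is compact and metrizable in the weak-* topology. Let $L_P(g)$ be the expected loss of $T(Y)$ when $Y$ has density $g$. This is bounded and continuous in $g$.

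Given a prior $\Pi$, draw $Q=Q_1$ as in A.1 and output $q^{\otimes m}$. By the triangle inequality,

$$L_P(q^{\otimes m})\le R(T,Q)+\ell(\theta(Q),\theta(P)).$$

The marginal law of $Q$ is $\Pi$, so the Bayes risk is at most $3\int R(T,P)\,d\Pi$. Apply Lemma 12, and draw $Y$ from the released density. $\square$

### A.3 Proof of Theorem 5

Choose $k$ with $\sqrt{8/k}\le\eta$, so that $\gamma_k\le1+\eta$ under (L2) and (L3). Then choose $\tau>0$ with $e^{8\tau k}-1\le\alpha/8$.

Take a finite $(\tau/3)$-net of the log-densities. Partition $\mathcal X$ into finitely many cells of positive measure, on each of which every function in the net varies by at most $\tau/3$ outside a null set. Each $\log p$ then varies by at most $\tau$. So on every cell $C$,

$$\big|\log p-\log\{P(C)/\mu(C)\}\big|\le\tau\qquad\text{almost everywhere}.$$

Let $U=(U_C)$ be the $(\alpha/4)$-private perturbed histogram of the first $\lfloor n/2\rfloor$ records, divided by $\lfloor n/2\rfloor$. Set

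$$\mathcal P_u=\{P\in\mathcal P:\ e^{-\tau}P(C)\le u_C\le e^\tau P(C)\text{ for every cell }C\}.$$

Two members of $\mathcal P_u$ satisfy $|\log p-\log q|\le4\tau$. Hence $\mathcal P_u$ has oscillation at most $\delta=e^{8\tau}-1$ on $\mathcal X$.

The log-densities are uniformly bounded, so the cell probabilities are bounded below uniformly over $\mathcal P$. Hoeffding's inequality and the Laplace tail give $\Pr_P(P\notin\mathcal P_U)\le e^{-cn}$ for large $n$. Thus (A2) holds, and (1) holds with $m=n$. Theorem 3 gives the risk bounds.

It follows that $r_n\le r_{n,\alpha}\le(1+\eta)r_n+De^{-cn}$. Since $\eta$ is arbitrary, the statement about the ratio follows. $\square$

### A.4 Proof of Theorem 6

An ordinary histogram is a sufficient pilot at every smoothness level, because of the following bound.

**Lemma 13.** *Partition $[0,1]^d$ into cubes of side $h=1/K$, where $K\ge r$. If $\|g\|_{C^s}\le2L$ and every cell average of $g$ is at most $\tau$ in absolute value, then $\|g\|_\infty\le C(\tau+h^s)$, with $C=C(s,d,L)$.*

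*Proof.* Each point lies in a cubical block of $r^d$ cells. On that block, $g$ is within $Ch^s$ of a Taylor polynomial $g_0$ of degree less than $r$. The cell averages of $g_0$ on the block are therefore at most $\tau+Ch^s$ in absolute value.

A univariate polynomial of degree less than $r$ with zero average on $r$ disjoint open intervals has $r$ zeros, so it vanishes. Taking tensor products, the $r^d$ cell averages determine any polynomial of degree less than $r$ in each variable. Rescale the block to $[0,r]^d$ and use the equivalence of norms in finite dimension. This gives $|g_0|\le C(\tau+h^s)$ on the block. $\square$

*Proof of Theorem 6.* Constants below depend only on $(s,d,b,L,A)$. Put

$$\Delta_1=\Big(\frac{\log N}{n}\Big)^{s/(2s+d)},\qquad\Delta_2=\Big(\frac{\log N}{N}\Big)^{s/(s+d)},\qquad\Delta=\max\{\Delta_1,\Delta_2\}\le1.$$

Let $K=\max\{r,\lceil\Delta^{-1/s}\rceil\}$ and $h=1/K$. Then $h^s\le\Delta$ and $K^d\le C\Delta^{-d/s}\le CN$.

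Let $U$ be the $(\alpha/4)$-private perturbed histogram of the first $n_1=\lfloor n/2\rfloor$ records, divided by $n_1h^d$. By Bernstein's inequality and the Laplace tail, a perturbed count differs from its mean by more than

$$\sqrt{2n_1Lh^dt}+t+8t/\alpha$$

with probability at most $3e^{-t}$. Take $t=\log(3K^dN^A)\le C\log N$. With probability at least $1-N^{-A}$, every entry of $U$ is then within

$$C\Big\{\sqrt{\frac{\log N}{nh^d}}+\frac{\log N}{Nh^d}\Big\}\le C_1\Delta$$

of the corresponding cell average of $p$.

Let $\mathcal P_u$ consist of the members of $\mathcal P$ whose cell averages are all within $C_1\Delta$ of $u$. By Lemma 13, two such densities differ by at most $C_2\Delta$. Since they are at least $b$, the oscillation of $\mathcal P_u$ is at most

$$(1+C_2\Delta/b)^2-1\le C_3\Delta.$$

So (A2) holds with $\delta=C_3\Delta$ and $\beta=N^{-A}$. Choose $c=\min\{1,1/(16C_3)\}$, and note the identity

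$$(\Delta_2/\Delta_1)^{(s+d)/s}=\Delta_1/\alpha.\tag{6}$$

(a) If $\alpha\ge\Delta_1$, then (6) gives $\Delta=\Delta_1\le\alpha$, so $m\Delta\le cn\alpha$. If $\alpha<\Delta_1$, then $\Delta=\Delta_2$, so $m\Delta\le cm_*\Delta_2=cn\alpha$. In both cases (1) holds with $k=1$.

(b) Since $k\ge1$, we have $\alpha\ge\varepsilon_n\ge\Delta_1$. By (6), $\Delta\le\varepsilon_n$. Hence

$$(1+\delta)^k-1\le e^{C_3c\alpha}-1\le\alpha/8,$$

which is (1) with $m=n$.

Theorem 3 now gives both parts. $\square$

### A.5 Proof of Theorem 9

*Part (a).* Let $J=mn^2$ and $\mathcal X=\{1,\dots,J\}\times\{-1,1\}$. For $\omega\in\{-1,1\}^J$, let $P_\omega$ be the law of $(I,\omega_I\xi)$. Here $I$ is uniform, and $\xi$ is an independent sign with $\Pr(\xi=1)=0.9$. Likelihood ratios lie in $[1/9,9]$, so (A1) holds with $\delta=80$.

Let $\Theta$ be the disjoint union of $\{-1,1\}^J$ and $\mathcal X^m$, and put $\theta(P_\omega)=\omega$. Call $y\in\mathcal X^m$ *adjacent* to $\omega$ if its $m$ indices are distinct and at least $0.8m$ of its signs agree with $\omega$ at those indices. Adjacent pairs have distance 1, and all other distinct pairs have distance 2. This is a metric.

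The estimator that returns its own sample has risk at most $1+1/m+e^{-m/50}$, by a union bound on repeated indices and Hoeffding's inequality.

Now take any $1$-private estimator based on $n$ records, and draw $\omega$ uniformly. With probability at least $1-1/m$, the indices $I_1,\dots,I_n$ are distinct. Condition on such indices and on $\xi_1,\dots,\xi_n$. Changing one coordinate of $\omega$ then changes at most one record.

Given the output and all other coordinates, a coordinate of $\omega$ therefore takes either value with probability at most $e/(1+e)<3/4$. By averaging, the same holds given the output and any subset of the other coordinates.

If the output is a sample with distinct indices, its number of agreements with $\omega$ is thus stochastically dominated by a binomial variable with parameters $(m,3/4)$. It is adjacent to $\omega$ with conditional probability at most $e^{-m/200}$. If the output is a sign vector, it equals $\omega$ with conditional probability at most $(3/4)^J\le e^{-m/200}$. In all other cases the loss is 2. The Bayes risk is therefore at least $2(1-1/m-e^{-m/200})$. $\square$

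The other two parts use a standard packing inequality.

**Lemma 14.** *Suppose $P_1,\dots,P_J$ are all within total variation distance $v>0$ of a distribution $P_0$. Every $\alpha$-private rule $\hat j$ based on $n$ records satisfies*

$$\min_j\Pr\nolimits_j(\hat j=j)\le\tfrac14+e^{4n\alpha v}/J.$$

*Proof.* Couple samples from $P_j$ and $P_0$ so that the expected number of differing records is at most $nv$. This number exceeds $4nv$ with probability at most $1/4$. Applying Definition 1 once for each differing record gives

$$\Pr\nolimits_j(\hat j=j)\le\tfrac14+e^{4n\alpha v}\Pr\nolimits_0(\hat j=j).$$

Average over $j$. $\square$

*Part (b).* Put $w=\log(2/\eta)$, and choose $J$ with $w/J\le\eta/2$ and $e^{4Cw}/J\le1/4$. By assumption, the set $\{u>J^2l\}$ has positive measure. For large $m$ it contains disjoint sets $F_1,\dots,F_J$ with $\int_{F_j}u=t$, where $t=w/m$.

Let $p_j=u$ on $F_j$, and $p_j=u/J^2$ on each other $F_i$. Outside these sets, let all $p_j$ equal one convex combination of $l$ and $u$, chosen so that they integrate to one. This is possible once $m$ is large enough that $\int l\le1-2t$ and $\int u-Jt\ge1$.

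Consider the rule that reports the first set $F_i$ hit by the $m$ records. Its error is at most

$$(1-t)^m+mJt/J^2\le e^{-w}+w/J\le\eta.$$

All the distributions are within total variation distance $t$ of $P_1$. With $n=Cm$ and $\alpha=1$, Lemma 14 bounds the smallest success probability by $1/4+e^{4Cw}/J\le1/2$. $\square$

*Part (c).* Fix a nonzero smooth function $\phi$ supported in $(0,1)^d$, with $\int\phi=0$ and $\|\phi\|_{C^s}\le\min\{L-1,1-b\}$. Put

$$c_0=\frac{d}{8(s+d)},\qquad K=\Big\lceil\Big(\frac{N}{c_0\log N}\Big)^{1/(s+d)}\Big\rceil,\qquad h=1/K,\qquad J=K^d.$$

Let $x_1,\dots,x_J$ be the lower corners of the grid cells, and define

$$p_j(x)=1+h^s\phi\big((x-x_j)/h\big).$$

These densities lie in $\mathcal H$. Each is within total variation distance $v=h^{s+d}\le c_0(\log N)/N$ of the uniform law. Hence $e^{4Nv}\le N^{d/(2(s+d))}=o(J)$. For large $N$, Lemma 14 shows that every $\alpha$-private rule has error at least $1/2$.

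On the other hand, the densities are at most 2. For $i\ne j$,

$$\int\sqrt{p_ip_j}\le1-\frac1{16}\int(p_i-p_j)^2\le\exp(-c_1h^{2s+d}),\qquad c_1=\frac18\int\phi^2.$$

Apply Markov's inequality to the square root of the likelihood ratio, and take a union bound. Maximum likelihood with $m$ records then has error at most $J\exp(-c_1mh^{2s+d})$. Since $J=O(N)$, this is at most $1/N$ once $m\ge C'h^{-(2s+d)}\log N$. The last quantity is at most a constant times $m_*$. $\square$
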